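# Deep Transformers with Unlabeled Context: Convergence for All Time and Optimal Denoising at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth is central to the success of transformers, but there are few settings in which the training of a deep softmax transformer can be followed to its end. We consider classification with an unlabeled context. For this task, Anonymous (2027) gave guarantees of small loss and layer-wise denoising for logarithmic depth, high dimension and polynomially many gradient descent steps. For the same data, architecture and initialization, we show that gradient descent with suitable constant learning rates drives the loss to zero at an exact $1/t$ rate, at every depth and without over-parameterization. From the second iteration onward, the signal-to-noise ratio (SNR) at layer $l$ is approximately $2^l/\sqrt{1+2\cdot4^l/N}$ times that of the input, where $N$ is the number of tokens. When the dimension is much larger than $N$, no choice of weights does asymptotically better at any layer. In the limit of training, every layer performs exact within-class averaging.

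## 1 Introduction

Transformers used in practice stack many attention layers, and their features improve steadily from one layer to the next (He & Su, 2025). A theory of this effect should explain how training produces it, how much each layer contributes, and when further layers stop helping.

Wang et al. (2025) proved a constant-factor SNR gain per layer for an attention-only network with prescribed weights. The closest work to ours is Anonymous (2027), which trains all layers of a softmax transformer on a Gaussian mixture with unlabeled context. Its Theorem 3.2 states that the loss is at most $\exp(-c2^L)$ and that each layer nearly doubles the SNR. It assumes depth $L=\Theta(\log N)$, dimension $d\gtrsim\max\{N^2,9^L\|\boldsymbol\mu\|^2\mathrm{SNR}_0^{-4}\}$, and a polynomial number of iterations. Its proof shows that the weights hardly move after the second step. It therefore leaves open whether the loss tends to zero and whether denoising survives longer training.

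This paper answers both questions. Our contributions are the following.

- **Convergence for all time.** We remove the limit on the number of iterations and determine the loss asymptotically, including its leading constant. Every attention matrix converges to within-class averaging.
- **Every depth, under weaker conditions on the data.** The requirement $d\gtrsim N^2$ and the factor $9^L$ disappear. For large $N$ and $d\le e^N$, the condition $d\,\mathrm{SNR}_0^4\gtrsim\log^2N$ suffices for convergence at every depth. Beyond depth about $\frac12\log_2N$, the readout and the attention weights use different constant learning rates.
- **The exact SNR profile.** We give a two-sided formula that holds simultaneously for all layers and iterations, and a matching upper bound for arbitrary weights. The SNR doubles for about $\frac12\log_2N$ layers and then saturates.

Appendix B discusses further related work.

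## 2 Problem Setting

The task, the model and the initialization are those of Anonymous (2027).

**Definition 2.1.** *Let $d\ge2$, $\boldsymbol\mu\in\mathbb R^d\setminus\{0\}$, $\sigma>0$ and $\mathbf P=\mathbf I-\boldsymbol\mu\boldsymbol\mu^\top/\|\boldsymbol\mu\|^2$. An input $\mathbf X=[\mathbf x_1,\dots,\mathbf x_N]$ has columns $\mathbf x_i=y_i\boldsymbol\mu+\boldsymbol\xi_i$. The labels $y_i$ are uniform on $\{\pm1\}$, the noise is $\boldsymbol\xi_i\sim\mathcal N(0,\sigma^2\mathbf P)$, and all these variables are independent.*

**Deep transformer model.** There are $K=L+1\ge1$ attention layers. With $\mathbf H_0=\mathbf X$ and a column-wise softmax,
$$\mathbf H_{l+1}=\mathbf H_l+\mathbf H_l\,\mathrm{Softmax}(\mathbf H_l^\top\mathbf W_l\mathbf H_l),\qquad l=0,\dots,K-1.$$
Write $\mathbf h_{l,i}$ for column $i$ of $\mathbf H_l$. The model receives no labels and predicts $y_N$ by $\mathbf v^\top\mathbf h_{K,N}$.

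**Training.** The loss is $\mathcal L=\mathbb E\,\ell(y_N\mathbf v^\top\mathbf h_{K,N})$, where $\ell(z)=\log(1+e^{-z})$. All parameters start at zero and follow
$$\mathbf v^{(t+1)}=\mathbf v^{(t)}-\eta_v\nabla_{\mathbf v}\mathcal L^{(t)},\qquad \mathbf W_l^{(t+1)}=\mathbf W_l^{(t)}-\eta_W\nabla_{\mathbf W_l}\mathcal L^{(t)}.$$
Anonymous (2027) takes $\eta_v=\eta_W=\Theta(\|\boldsymbol\mu\|^{-2})$. As in that paper, feature quality is measured by
$$\mathrm{SNR}^{(t)}_{l,i}=\frac{|\langle\mathbf h^{(t)}_{l,i},\boldsymbol\mu\rangle|}{\|\boldsymbol\mu\|\,\|\mathbf P\mathbf h^{(t)}_{l,i}\|},\qquad \mathrm{SNR}_0=\frac{\|\boldsymbol\mu\|}{\sigma\sqrt d}.$$
Let $N_i$ be the number of tokens with label $y_i$, and let $\bar{\mathbf x}_i$ be their mean.

## 3 Main results

We first state the training and denoising guarantee, then show that it is sharp, and finally treat signals of constant norm. Put $M=\|\boldsymbol\mu\|^2$, $n=d-1$, $r=1+2^K/N$, and
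$$\gamma=4^K\eta_vM,\qquad \omega=\eta_v\eta_WM^3r^2,\qquad \rho=\frac{\sigma^4n}{M^2}\le\frac1{d\,\mathrm{SNR}_0^4},\qquad \bar\kappa=\frac{\sqrt K\rho\,\omega}{N+2^K}.$$
Here $\gamma$ is the effective learning rate of the readout. The numbers $\omega$ and $\bar\kappa$ are the sizes of the attention weights on signal and on noise after two steps. Fix any $C_0\ge1$. All constants below depend only on $C_0$.

**Condition 3.1.** *For a sufficiently small constant $c_\star>0$:*

1. *$\eta_vM\le C_0$ and $1\le\gamma\le c_\star N$.*
2. *$\omega\ge c_\star^{-1}(K^2+K\log N+\log d+|\log\rho|)$.*
3. *$\rho\le c_\star/\log^2N$ and $\bar\kappa\le c_\star$.*

Every depth is admissible. Suppose that $N$ is large, $d\le e^N$ and $d\,\mathrm{SNR}_0^4\ge c_\star^{-1}\log^2N$. For any $K$, choose $\eta_v$ to satisfy item 1 and $\eta_W$ to give equality in item 2. Since $K^j/(N+2^K)=O(\log^jN/N)$ for fixed $j$, we get $\bar\kappa=o(1)$ uniformly in $K$, so item 3 holds.

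The condition also follows from that of Anonymous (2027), with its single learning rate, when $N$ is large, $4^K\le cN$ and $\sigma\ge d^{-1/8}$. Indeed, in that case $\rho M\lesssim9^{-L}$, $\omega\asymp M\gtrsim\sqrt d\gtrsim N$ and $\bar\kappa\lesssim1/N$.

**Convergence and SNR analysis.**

**Theorem 3.2.** *Under Condition 3.1, the following hold.*

*(i) For every $t\ge2$,*
$$\mathcal L^{(t)}\le\frac{6}{\exp\big(c\gamma(2^{-K}+N^{-1})\big)+\gamma(t-2)},\qquad\text{and}\qquad\lim_{t\to\infty}\gamma t\,\mathcal L^{(t)}=1.$$

*(ii) Let $\zeta\in(0,1)$ and suppose $\epsilon:=\sqrt{\log(N/\zeta)/d}+\sqrt{\bar\kappa}+\bar\kappa\sqrt{N/d}\le c$. With probability at least $1-\zeta-2e^{-N/8}$ over $\mathbf X$, simultaneously for all $t\ge2$, $0\le l\le K$ and $i\in[N]$,*
$$\mathrm{SNR}^{(t)}_{l,i}=(1+O(\epsilon))\,\frac{2^l}{\sqrt{1+(4^l-1)/N_i}}\;\mathrm{SNR}_0.\tag{3.1}$$

*(iii) For every input in the support of the data distribution, $\mathbf h^{(t)}_{l,i}\to\mathbf x_i+(2^l-1)\bar{\mathbf x}_i$ as $t\to\infty$. Moreover, with all other parameters fixed, $\|\mathbf P\mathbf W_l^{(t)}\mathbf P\|=O(\log\log t/\log t)$.*

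With the learning rate of Anonymous (2027), $\gamma\asymp4^L$. Part (i) then gives the earlier bound $\exp(-c2^L)$ at $t=2$ and continues it to zero. By (3.1), consecutive layers have SNR ratio $2+O(\epsilon+4^l/N)$, which recovers the doubling. Formula (3.1) also locates the end of the doubling: the SNR levels off at $\sqrt{N_i}\,\mathrm{SNR}_0$, the SNR of the class mean computed with known labels.

Part (iii) shows why an argument with nearly frozen weights cannot give convergence. The second step puts a positive weight on the noise directions, and rare inputs with large noise are then misclassified. Gradient descent must remove this weight without damaging the signal weights.

**Sharpness.**

**Theorem 3.3.** *(i) Suppose $\epsilon_1:=\sqrt{(N+\log(2/\zeta))/d}\le c$, and let $m=\max_iN_i$. With probability at least $1-\zeta$, for all depths, all matrices $\mathbf W_0,\mathbf W_1,\dots$ and all $l,i$,*
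$$\mathrm{SNR}_{l,i}\le\big(1+O(\epsilon_1+N^{-1/2})\big)\frac{2^l}{\sqrt{1+4^l/m}}\;\mathrm{SNR}_0.$$

*(ii) Suppose items 1 and 2 of Condition 3.1 hold and $d\ge C\log(N/\zeta)$, but $\bar\kappa\ge C\sqrt K\log N$. With probability at least $1-\zeta$, $\mathrm{SNR}^{(2)}_{l,i}=(1+O(1/N))\,\mathrm{SNR}^{(2)}_{0,i}$ for all $l,i$.*

Both class sizes are close to $N/2$. Thus, for $d\gg N$ and small $\epsilon$, gradient descent attains the best possible SNR at every layer. Part (i) also shows that the doubling bound of Anonymous (2027) cannot hold when $4^L\gg N$, so the constant in $L=\Theta(\log N)$ there must be restricted. Part (ii) shows that the bound on $\bar\kappa$ is needed for (3.1), up to a factor $\sqrt K\log N$.

**Signals of constant norm.** With a single learning rate $\Theta(1/M)$, item 2 requires $M$ to be at least polylogarithmic. The next theorem allows $M=\Theta(1)$ over a finite horizon. Its noise assumption is the earlier one with $N^2$ and $9^L$ deleted.

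**Theorem 3.4.** *Let $\eta_v=\eta_W=\eta$. Suppose $C_0^{-1}\le\eta M\le C_0$, $M\ge C_0^{-1}$, $\rho M\le C_0$, and $c_\star^{-1}K\log(NM)\le2^K\le\sqrt{c_\star N}$. There is $w_*\asymp M$ with the following property. Define $a_0=1$ and $a_{l+1}=\frac12a_l(1+\tanh(4^lw_*a_l^2))$. For $2\le t\le\exp(c2^K)$ we have $\mathcal L^{(t)}\le\exp(-c2^K)$. If $\epsilon_2:=\sqrt{\log(N/\zeta)/\min\{N,d\}}\le c$, then with probability at least $1-2\zeta$, for all these $t$ and all $l,i$,*
$$\mathrm{SNR}^{(t)}_{l,i}=(1+O(\epsilon_2))\frac{2^la_l}{\sqrt{1+4^l(1+a_l^2)/N}}\;\mathrm{SNR}_0.$$

Since $2a_{l+1}/a_l\ge2/(1+p^2)$ with $p=e^{-w_*}$, this identifies the exact profile behind the factor $2/(1+p^2)$ of the earlier theorem.

## 4 Proof sketch

We outline the proof of Theorem 3.2. The details are in Appendices C and D.

Part 1. **Decomposition.** By symmetry, the parameters reduce to a readout scale $b$ and, in each layer, a signal weight $w_l$ and a noise weight $\kappa_l$. The loss is $\ell(b)+e^{-b}\Phi$, where $\Phi\ge0$ is the cost of attention between classes. Two steps make $\Phi$ small. The task is to keep it small as $b\to\infty$.

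Part 2. **Training dynamics.** On inputs with large noise, the forward pass is hard to describe. However, scaling all the $\kappa_l$ is equivalent to scaling the noise variance. An integration by parts then shows that these inputs push $\|\kappa\|$ down in aggregate, and that their contribution to $\Phi$ is controlled by $\|\nabla\Phi\|$. On the other inputs, raising the signal weights lowers the loss. Together these facts bound $\Phi$ and the length of the whole training path.

Part 3. **Layer-wise denoising effect.** Attention is nearly uniform within each class until each class has contracted to a small neighborhood of its mean. Later layers take convex combinations inside that neighborhood, so they preserve the SNR however they distribute attention.

## 5 Conclusion

We followed gradient descent on a deep softmax transformer from zero initialization to its limit, and determined the SNR of every layer along the way. As in Anonymous (2027), the loss is the population loss and the noise is orthogonal to the signal. The results therefore concern training dynamics and feature quality, since the classes are already linearly separable. Finite samples, isotropic noise, and an infinite horizon in the regime of Theorem 3.4 remain open.

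## A Notation

The norm $\|\cdot\|$ is the Euclidean or operator norm, and $|E|$ is the largest absolute entry of a matrix $E$. We write $\mathbb E[f;\mathcal A]=\mathbb E[f\mathbf 1_{\mathcal A}]$ and $\bar y=\frac1N\sum_iy_i$. Dots denote derivatives along a line. The constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, may change between occurrences. In the proofs they do not depend on $c_\star$, which is chosen last.

## B Related work

**Unlabeled context and denoising.** Li et al. (2025) studied how deep linear attention uses unlabeled examples. Liu & Yang (2025) analyzed a softmax model in which one layer is trained. Li, Min & Vidal (2026) proved that one softmax layer trained on a diffusion objective learns to average tokens of the same component. Gabet et al. (2026) studied classification and denoising by an attention layer with an infinite prompt.

**Training deep transformers.** Gao et al. (2024) and Barboni et al. (2026) work in limits of infinite width and depth, and Goel et al. (2026) use a preconditioned algorithm. Our results concern plain gradient descent on all layers of a finite network.

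**Borrowed techniques.** The signal–noise decomposition, the use of the second iterate and the within-class averaging mechanism come from Anonymous (2027). That paper's calculations treat $\ell'$ as constant in the second step and the classes as exactly balanced, so we redo them for independent labels. The matrices $B_l$ below are the attention rollout of Abnar & Zuidema (2020). Rescaled tokens and shrinking convex hulls appear in Geshkovski et al. (2023). Bounding path length by a gradient inequality is Łojasiewicz's idea (see Absil et al., 2005). The $1/t$ rate parallels the linear case of Soudry et al. (2018).

## C Proof of the first part of Theorem 3.2: training convergence

**Decomposition.** Every orthogonal map fixing $\boldsymbol\mu$ preserves the loss and the initialization, and hence fixes every iterate. Therefore
$$\mathbf v=\frac{2^{-K}b}{M}\boldsymbol\mu,\qquad \mathbf W_l=\frac{w_l}{M^2}\boldsymbol\mu\boldsymbol\mu^\top+\frac{\kappa_l}{\sigma^2n}\mathbf P.$$
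Put $\theta=(w,\kappa/\sqrt\rho)\in\mathbb R^{2K}$, $\nabla=\nabla_\theta$ and $\nu=\eta_WM^2/\gamma$. Since $\|\mathbf v\|^2=4^{-K}b^2/M$ and $\sum_l\|\mathbf W_l\|_F^2=\|\theta\|^2/M^2$, the updates are
$$b_{t+1}=b_t-\gamma\,\partial_b\mathcal L,\qquad\theta^{(t+1)}=\theta^{(t)}-\nu\gamma\nabla\mathcal L.$$
Derivatives of the network grow polynomially in $\mathbf X$, so we may differentiate under the expectation.

Identify $\boldsymbol\mu^\perp$ with $\mathbb R^n$. Let $z_i=\boldsymbol\xi_i/(\sigma\sqrt n)$ and $Z=[z_1,\dots,z_N]$. Put $R=\max_i\|z_i\|^2$ and $U=n\sum_i\|z_i\|^2\sim\chi^2_{Nn}$, so that $R\le U/n$. Starting from $B_0=I$, define
$$E_l=w_lyy^\top+\kappa_lZ^\top Z,\qquad F_l=4^lB_lE_lB_l^\top,\qquad B_{l+1}=\tfrac12(I+S_l)B_l,$$
where $S_l$ is the row-wise softmax of the scores $F_l$. The matrices $B_l$ are row-stochastic, and
$$\mathbf h_{l,i}=2^l(\alpha_{l,i}\boldsymbol\mu+\sigma\sqrt n\,z_{l,i}),\qquad\alpha_l=B_ly,\qquad z_{l,i}=\sum_jB_{l,ij}z_j.$$
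Define the signal deficit and the cross-class attention by
$$D_{l,i}=1-y_i\alpha_{l,i}=2\sum_{j:y_j\ne y_i}B_{l,ij},\qquad p_{l,i}=\sum_{j:y_j\ne y_i}S_{l,ij}.$$
The recursion for $B_l$ gives
$$\max_iD_{l+1,i}\le\max_iD_{l,i}+\max_ip_{l,i}.\tag{C.1}$$

With $D=D_{K,N}\in[0,2]$, the loss is $\mathbb E\,\ell(b(1-D))$. For $b>0$ we write it as
$$\mathcal L=\ell(b)+e^{-b}\Phi,\qquad\Phi=\mathbb E\phi,\qquad\phi=\phi(b,D)=b\int_0^D\frac{ds}{e^{-b}+e^{-bs}}.$$
With primes denoting derivatives in $D$,
$$\tfrac12bD\le\phi\le\min\{e^{bD}-1,\,2be^b\},\qquad0\le\phi''\le b\phi',\qquad\phi\le D\phi'\le(1+bD)\phi,\tag{C.2}$$
$$0\le\partial_b\phi\le2(b^{-1}+D)\phi.\tag{C.3}$$
The last bound in (C.2) follows by integrating $\phi'(s)\ge e^{-b(D-s)}\phi'(D)$ and using $u/(1-e^{-u})\le1+u$. For (C.3), the logarithmic $b$-derivative of the integrand is a weighted mean of $1$ and $s$. It is at most $s+e^{-b/2}\le s+1/b$ when $s\le\frac12$, and at most $2s$ otherwise.

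**Training results analysis.** We use five lemmas. For $x\ge1$, set
$$J(x)=(10\cdot4^Kx)^K,\qquad\lambda=\min_l4^lw_l,\qquad\delta=NKe^{-1.96\lambda}.$$

**Lemma C.1 (two steps).** *If $N\ge3$, $\eta_vM\le C_0$ and $\gamma\le cN$, then at $t=2$ all layers have the same weights $w_*,\kappa_*$, and*
$$w_*\asymp\omega,\qquad\kappa_*\asymp\bar\kappa/\sqrt K,\qquad b_2\asymp\gamma(2^{-K}+N^{-1}).$$

**Lemma C.2 (sensitivity).** *(a) Let the matrices $E_l$ move along a line with $|E_l|\le x$ and $|\dot E_l|\le1$. Then $|\dot D_{K,i}|\le J(x)D_{K,i}$ and $|\ddot D_{K,i}|\le J(x)^2D_{K,i}$. Consequently $|\dot\phi|\le(1+bD)J(x)\phi$ and $|\ddot\phi|\le(1+bD)^2J(x)^2\phi$.*

*(b) If $\rho\le1$, $\|w\|_\infty\le x$ and $\|\kappa\|_\infty\le2$, then $\|\nabla\Phi\|$, $\|\nabla^2\Phi\|$ and $\|\nabla\mathbb E[D\phi]\|$ are at most $(1+b)^2J(Nx)^C\sqrt{\mathbb E\phi^2}$.*

**Lemma C.3 (moderate noise).** *Suppose $\delta\le1/200$ and $100|\kappa_l|R\le w_l\le x$ for all $l$. Then all $D_{l,i}$ and $p_{l,i}$ are at most $\delta$. If also $J(2x)\delta\le1$, then $\dot\phi\le-\phi$ in the direction $\dot w_l=4^{-l}$, $\dot\kappa=0$.*

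**Lemma C.4 (large noise).** *Suppose $\Lambda\ge8Nn$, $\delta\le\min\{1/200,1/b\}$, and $100\|\kappa\|\Lambda/n\le w_l\le x$ for all $l$. Then $\phi\le2b\delta$ on $\{U\le\Lambda\}$, and $q=\mathbb E[\phi;U>\Lambda]$ satisfies*
$$\frac{\|\kappa\|\|\nabla\Phi\|}{\sqrt\rho}\ge\langle\kappa,\nabla_\kappa\Phi\rangle\ge\frac\Lambda4q-2b\delta\big(2NJ(2x)\|\kappa\|+\Lambda e^{-\Lambda/5}\big).$$

**Lemma C.5 (small $\Phi$ constrains the weights).** *Let $x\ge\max\{K^2,\|w\|_\infty\}$.*

*(a) If $\Phi\le1$ and $\|\kappa\|_\infty\le1$, then $\|\kappa\|_\infty\le CNnx/b$.*

*(b) If $2N\|\kappa\|J(2x)\le1$, then $e^{-2\max\{\lambda,0\}}\le44N\Phi/b$.*

### C.1 Proof of Lemma C.1

Let $O=\mathbf 1\mathbf 1^\top/N$, $s=y_N\bar y$, $Q=2^K-1$ and $Q'=2^{K-1}-1$. At $\theta=0$ we have $S_l=O$, $B_l=2^{-l}I+(1-2^{-l})O$ and $1-D=2^{-K}(1+Qs)$. Also $\mathbb Es=\mathbb Es^2=1/N$ and $\mathbb Es^3=(3N-2)/N^3$. The first step leaves $\theta=0$ and gives
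$$u:=2^{-K}b_1=\tfrac12\eta_vM(1+Q/N)\le C.$$

At $\theta=0$, a perturbation $\dot E$ of a single $E_l$ gives $\dot S_l=\frac{4^l}NB_l\dot EB_l(I-O)$. Hence
$$\dot\alpha_K=\frac1{2N}B_{K-1}\dot E(I-O)y,$$
which does not depend on $l$. Apply this with $\dot E=yy^\top$, and with $\dot E=Z^\top Z$, whose mean is $I$. Writing $\psi=|\ell'(u(1+Qs))|$, we obtain
$$b_2=b_1+\gamma2^{-K}\mathbb E[\psi(1+Qs)],\quad w_*=\nu\gamma u\,\mathbb E[\psi(1-s^2)(1+Q's)],\quad\kappa_*=\frac{\nu\gamma\rho u}N\mathbb E[\psi(1-s)].$$

If $\psi$ is replaced by $|\ell'(u)|\asymp1$, the three expectations are positive and of orders $r$, $r$ and $1$. Since $|\psi-|\ell'(u)||\le uQ|s|/4$, the replacement changes the first two by at most $u(Q/\sqrt N+Q^2/N)$ and the third by at most $uQ/\sqrt N$. Each change is $O(\sqrt{\gamma/N})$ relative to the main term. Finally $u\asymp\eta_vMr$, which gives the stated orders. □

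### C.2 Proofs of Lemmas C.2–C.5

*Proof of Lemma C.2.* (a) We show by induction that $|\dot B_{l,ij}|\le J_lB_{l,ij}$ and $|\ddot B_{l,ij}|\le J_l^2B_{l,ij}$, starting from $J_0=1$. Put $T=3\cdot4^lxJ_l$. The product rule gives $|\dot F_l|\le T$ and $|\ddot F_l|\le T^2$. The first two derivatives of $\log S_{l,ij}$ are then bounded by $2T$ and $3T^2$. So $|\dot S_{l,ij}|\le3TS_{l,ij}$ and $|\ddot S_{l,ij}|\le(3T)^2S_{l,ij}$. We may thus take $J_{l+1}=J_l+3T\le10\cdot4^lxJ_l$, which gives $J_K\le J(x)$. Summing entries gives the bounds on $D_{K,i}$, and (C.2) gives those on $\phi$.

(b) Along a unit direction in $\theta$, we have $|\dot E_l|\le1+R$ and $|E_l|\le x+2R$. Let $Y=(1+R)J(x+2R)$. By (a), each of the three quantities is at most $C(1+b)^2\mathbb E[Y^2\phi]$. Lemma G.1 gives $\mathbb ER^j\le(N+2j)^j$, and so
$$\mathbb EY^4\le J(Nx)^C.\tag{C.4}$$
The Cauchy–Schwarz inequality finishes the proof. □

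*Proof of Lemma C.3.* Suppose all deficits at layer $l$ are at most $1/200$. Then same-class scores are at least $0.98\cdot4^lw_l$, and cross-class scores are at most $-0.98\cdot4^lw_l$. Thus $p_{l,i}\le\delta/K$. Induction with (C.1) proves the first claim.

For the second claim, define $\varepsilon_0=0$, $T_l=2\delta+4\cdot4^lx\varepsilon_l$ and $\varepsilon_{l+1}=\varepsilon_l+2T_l$. Suppose the rows of $\dot B_l$ have $\ell_1$ norm at most $\varepsilon_l$. Since $4^lB_l\dot E_lB_l^\top=\alpha_l\alpha_l^\top$ and $|E_l|\le2x$, we have $|\dot F_{l,ij}-y_iy_j|\le T_l$. As $\sum_jS_{l,ij}y_iy_j=1-2p_{l,i}$, it follows that
$$\big|\dot S_{l,ij}/S_{l,ij}-(y_iy_j-1)\big|\le3T_l.\tag{C.5}$$
The rows of $\dot S_l$ therefore have $\ell_1$ norm at most $4T_l$, and those of $\dot B_{l+1}$ have norm at most $\varepsilon_{l+1}$. So (C.5) holds at every layer.

From $\varepsilon_{l+1}+\delta\le10\cdot4^lx(\varepsilon_l+\delta)$ we get $\sum_l3T_l=\frac32\varepsilon_K\le J(2x)\delta\le1$. Now expand $B_K$. This writes $D$ as a positive combination of products of attention entries. Each product has at most one factor from each layer, and at least one factor joining opposite labels. By (C.5), its logarithmic derivative is at most $-2+1$. Hence $\dot D\le-D$ and $\dot\phi\le-D\phi'\le-\phi$. □

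*Proof of Lemma C.4.* The left inequality is Cauchy–Schwarz. On $\{U\le\Lambda\}$, Lemma C.3 and (C.2) give $\phi\le2b\delta$. On that event Lemma C.2 gives $|\langle\kappa,\nabla_\kappa\phi\rangle|\le2J(2x)\|\kappa\|R\phi$. Since $\mathbb ER\le N$, this accounts for the first error term.

Let $\bar\phi(u)=\mathbb E[\phi\mid U=u]$. The matrix $Z^\top Z/U$ is independent of $U$, and given this matrix, $\phi$ depends on $(\kappa,U)$ only through $U\kappa$. Therefore $\mathbb E[\langle\kappa,\nabla_\kappa\phi\rangle\mid U=u]=u\bar\phi'(u)$. The density $f$ of $U$ satisfies $(uf(u))'=\frac12(Nn-u)f(u)$. Integrating by parts,
$$\mathbb E[\langle\kappa,\nabla_\kappa\phi\rangle;U>\Lambda]=\tfrac12\mathbb E[(U-Nn)\phi;U>\Lambda]-\Lambda f(\Lambda)\bar\phi(\Lambda).$$
The first term is at least $\Lambda q/4$. In the second, $\bar\phi(\Lambda)\le2b\delta$, and Lemma G.1 gives $\Lambda f(\Lambda)=\frac12\mathbb E[U-Nn;U>\Lambda]\le\Lambda e^{-\Lambda/5}$. □

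*Proof of Lemma C.5.* By exchangeability, $\Phi=\frac1N\sum_i\mathbb E\,\phi(b,D_{K,i})$. Suppose both labels occur, and either $\kappa=0$ or the noise is constant on each class. Then all tokens of a class share values $\alpha_l^\pm$ and $p_l^\pm$. The gap $g_l=\alpha_l^+-\alpha_l^-$ satisfies
$$g_0=2,\qquad g_{l+1}=g_l\big(1-\tfrac12(p_l^++p_l^-)\big),\tag{C.6}$$
and the final deficits of the two classes sum to $2-g_K$.

(a) Choose $l$ with $|\kappa_l|=k=\|\kappa\|_\infty>0$. Let $\varsigma=\operatorname{sign}\kappa_l$ and $u=2\sqrt{x/k}$, and fix a unit vector $\mathbf e$. Give token $N$ the label $+1$ and $z_N=u\mathbf e$. Give all other tokens the label $-1$ and $z_j=(1+\varsigma)u\mathbf e$.

If $g_l\ge1$, then $s=(1-\alpha_l^+)/2\le\frac12$. At layer $l$, the score of token $N$ on any other token then exceeds its score on itself by
$$4^lg_l\big(-w_l\alpha_l^++\tfrac12ku^2(1+\varsigma s)\big)\ge0,$$
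so $p_l^+\ge\frac12$. Whether or not $g_l\ge1$, (C.6) gives $g_K\le\frac32$. Hence some final deficit is at least $\frac14$.

Now perturb each coordinate of $\sqrt nZ$ by at most $\varepsilon=1/(10xJ(18x))$. The entries of the matrices $E_0,\dots,E_{K-1}$ change by at most $5ku\varepsilon\le1/J(18x)$ and remain bounded by $18x$. By Lemma C.2, that deficit stays above $1/11$, so its $\phi$ is at least $\frac12(e^{b/11}-1)$. These inputs have probability at least
$$2^{-N}\big(2\varepsilon/\sqrt{2\pi}\big)^{Nn}e^{-Nn(2u+1)^2/2}\ge e^{-CNnx/k},$$
because $x\ge K^2$ implies $\log(1/\varepsilon)\le Cx$. Thus $\Phi\le1$ forces $b\le CNnx/k$.

(b) First set $\kappa=0$, and let $l$ attain the minimum in $\lambda$. The product of the two odds $p_l^\pm/(1-p_l^\pm)$ equals $e^{-\lambda g_l^2}$. So the larger of $p_l^\pm$ is at least $\frac12e^{-2\max\{\lambda,0\}}$. By (C.6), the same lower bound holds for $2-g_K$.

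On $\{R\le2N\}$, restoring $\kappa$ changes each deficit by a factor of at most $e$, by Lemma C.2. With probability at least $\frac14$, both labels occur and $R\le2N$. Using $\phi\ge bD/2$, we get $\Phi\ge b\,e^{-2\max\{\lambda,0\}}/(16eN)$. □

### C.3 Control of the whole trajectory

Define
$$\beta=\frac{\sqrt KNn\omega}{\bar\kappa},\qquad\Gamma=\frac{K\sqrt\rho\,\omega}r=\frac{\bar\kappa^2\beta}{n\omega\sqrt\rho},\qquad A(b)=\frac1{b+\beta}+\frac{\Gamma\beta}{(b+\beta)^2}.$$
We have $K/r\le C\log N$, $\nu\gamma=\omega/(\eta_vMr^2)$ and $N^{-2}\le\eta_vMr^2\le C$. Condition 3.1 therefore gives
$$\Gamma\le C\sqrt{c_\star}\,\omega,\qquad\frac{n\omega}{\bar\kappa}\ge\frac c{c_\star}(Nn+\omega),\qquad\frac{c\,\omega}N\le\nu\le N^2\omega.\tag{C.7}$$
Let $C_1\ge1$ be a constant, fixed in Step 3 before $c_\star$ is chosen. Put
$$b^\dagger=e^{w_*/(20C_1)},\qquad\hat b=\max\{b,b^\dagger\},\qquad x=41C_1\log\hat b,\qquad\tau(b)=(b+b^\dagger)^{-3/2}.$$
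For $b\le b^\dagger$ we have $x=2.05w_*$, whatever $C_1$ is.

Call a quantity *minor* if it is at most a fixed power of $Nd\rho^{-1}J(Nx)$. Examples are $4^K$, $x$, $\nu^{\pm1}$, $\gamma$, $\beta$, $\Gamma$, $1/\bar\kappa$ and $J(CNx)$. Item 2 gives
$$\log\big(Nd\rho^{-1}J(Nx)\big)\le Cc_\star x+K\log x\le C\sqrt{c_\star}\,x.$$
So for small $c_\star$, each of the finitely many minor quantities below is at most $\hat b^{0.001}$.

Write $G=\|\nabla\Phi\|$ and $\Delta=b_{t+1}-b_t$. The updates are
$$\Delta=\gamma e^{-b}\Big(\frac1{1+e^{-b}}+\Phi-\partial_b\Phi\Big),\qquad\theta^{(t+1)}-\theta^{(t)}=-h\nabla\Phi,\qquad h=\nu\gamma e^{-b}.\tag{C.8}$$
Whenever $\Phi$ and $\partial_b\Phi$ are at most $\frac16$,
$$\tfrac13\gamma e^{-b}\le\Delta\le2\gamma e^{-b},\qquad\tfrac12\nu\Delta\le h\le3\nu\Delta.\tag{C.9}$$
Let $t_1$ be the first $t\ge2$ with $b_t\ge w_*$. We prove by induction that for all $t\ge t_1$,
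$$V_t:=\frac{\nu\Phi_t}{A(b_t)}+\sum_{s=2}^{t-1}\|\theta^{(s+1)}-\theta^{(s)}\|\le\frac{w_*}4+C_1\log b_t,\tag{C.10}$$
$$\|\kappa^{(t)}\|\le2\|\kappa^{(2)}\|.\tag{C.11}$$

**Step 1: the iterations $2\le t\le t_1$.** Suppose $0<b_t\le w_*+CN$, and the path since iteration 2 has length at most $e^{-w_*/4}$. Both statements hold at $t=2$. They imply $w_l\ge w_*/2$ and (C.11).

Take $\Lambda=nw_*/(400\|\kappa^{(2)}\|)$. By (C.7), $\Lambda\ge\max\{8Nn,10b+10w_*\}$. Lemmas C.4 and G.1, with $\delta\le NKe^{-0.98w_*}$, give
$$\mathbb E\phi^2\le4b^2\delta^2+4b^2e^{2b-\Lambda/5}\le b^2e^{-1.8w_*}.$$
By (C.3) and Lemma C.2, each of $\Phi$, $\partial_b\Phi$ and $G$ is at most $e^{-w_*/2}$. So (C.9) holds.

If $t<t_1$, then $b_{t+1}\le w_*+2\gamma$, and the path up to $t+1$ has length at most $3\nu b_{t+1}e^{-w_*/2}\le e^{-w_*/4}$. The two suppositions therefore persist. It follows that $t_1<\infty$, that $V_{t_1}\le1$, and that (C.11) holds at $t_1$.

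**Step 2: a gradient inequality.** Assume (C.10) and (C.11) at an iterate with $b\ge w_*$. Inequality (C.10) alone, with (C.7), gives $\|w\|_\infty\le x-1$ and
$$w_l\ge w_*/2,\ \ \Phi\le C\bar\kappa\quad\text{if }b\le b^\dagger;\qquad\qquad\Phi\le b^{-0.99}\quad\text{if }b>b^\dagger.\tag{C.12}$$
In particular $\Phi\le0.01$. Hence (C.9) holds by (C.3), and Lemma C.5(a) applies. We claim that
$$\Psi:=\mathbb E[(b^{-1}+D)\phi]\le CA(b)\big(G+\tau(b)\big),\tag{C.13}$$
with $C$ independent of $C_1$.

*Case $b\le b^\dagger$.* By (C.11) and Lemma C.5(a), $\|\kappa\|\le k:=C\bar\kappa\beta/(b+\beta)$. Apply Lemma C.4 with $\Lambda=nw_*/(200k)$, which is at least $8Nn$ by (C.7). Since $b\delta\le NKe^{-0.93w_*}$, the error term in that lemma is at most $e^{-w_*/2}$. Therefore
$$\langle\kappa,\nabla_\kappa\Phi\rangle\ge-e^{-w_*/2},\tag{C.14}$$
$$\Phi\le2b\delta+q\le\frac{4kG}{\Lambda\sqrt\rho}+2e^{-w_*/2}\le\frac{C\Gamma\beta}{(b+\beta)^2}G+2e^{-w_*/2}.$$
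As $\Psi\le3\Phi$ and $A\tau\ge(2b^\dagger)^{-5/2}\ge e^{-w_*/2}$, the claim follows.

*Case $b>b^\dagger$.* Lemma C.5(a) gives $\|\kappa\|\le b^{-0.99}$. Part (b) of that lemma then applies, and with (C.12) it gives $\lambda\ge0.99\log b$. Thus
$$\|\kappa\|\le b^{-0.99},\qquad w_l\ge4^{-K},\qquad\delta\le b^{-1.9}.\tag{C.15}$$
Lemma C.4 with $\Lambda=b^{0.98}$ yields $q\le b^{-1.9}G+b^{-2.8}$.

Next differentiate in the direction $\dot w_l=4^{-l}$, which has norm at most $2$. There are three ranges of $U$.

- On $\{U\le\Lambda\}$, Lemma C.3 gives $\dot\phi\le-\phi$.
- On $\{\Lambda<U\le20b\}$, Lemma C.5(a) gives $|E_l|\le CNx$. So $|\dot\phi|\le b^{1.01}\phi$ by Lemma C.2.
- On $\{U>20b\}$, we have $|\dot\phi|\le2b(1+2b)e^bJ(x)U^K$. By Lemma G.1, this range contributes at most $e^{-b}$.

Together these give
$$\mathbb E[\phi;U\le\Lambda]\le2G+b^{1.01}q+e^{-b}\le3G+b^{-1.7}.$$
Since $D\le1/b$ on $\{U\le\Lambda\}$,
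$$\Psi\le\frac2b\,\mathbb E[\phi;U\le\Lambda]+3q\le\frac Cb(G+b^{-1.7}).$$
As $\beta\le b$, this proves (C.13).

**Step 3: induction for (C.10).** Assume (C.10) and (C.11) up to time $t$. Put $b=b_t$ and $A=A(b)$, and note that $\hat b\le e^b$.

At any point within distance $1$ of $\theta^{(t)}$ where $\Phi\le1$, we have $\mathbb E\phi^2\le2be^b$. The three derivatives in Lemma C.2(b) are at most $e^{2b/3}$ there, and $he^{2b/3}\le e^{-b/4}$. So the step has length at most $e^{-b/4}$. Along it, $\Phi(b,\cdot)$ is nonincreasing as long as it is at most $1$, and hence along the whole step. Since $A\ge e^{-b/4}$, we obtain
$$\Phi(b,\theta^{(t+1)})\le\Phi_t-\tfrac h2G^2,\qquad\Psi(b,\theta^{(t+1)})\le\Psi_t+2AG.$$

As $\Delta\le\frac16$, (C.3) gives $\phi(b+\Delta,D)\le\phi(b,D)(1+4\Delta(b^{-1}+D))$. With (C.9) and (C.13),
$$\Phi_{t+1}\le\Phi_t-\tfrac14\nu\Delta G^2+C\Delta A(G+\tau).$$
Now use $A/A(b+\Delta)\le1+3\Delta/b$, the bound $\Phi_t/b\le\Psi_t$, and $hG\le3\nu\Delta G$. They give
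$$V_{t+1}-V_t\le\Delta\Big(C\nu G-\frac{(\nu G)^2}{4A}+C\nu\tau\Big)\le C\Delta(A+\nu\tau).$$

The function $A+\nu\tau$ changes by a factor of at most $2$ during a step. Its integral over $[0,b_{t+1}]$ is at most $\log b_{t+1}+\Gamma+1$. Summing from $t_1$,
$$V_{t+1}\le1+C_2(\log b_{t+1}+\Gamma+1),$$
where $C_2\ge1$ does not depend on $C_1$. Fix $C_1=C_2$. By (C.7), $1+C_2(\Gamma+1)\le w_*/4$ for small $c_\star$. This proves (C.10) at $t+1$.

**Step 4: induction for (C.11).** If $b_{t+1}\le b^\dagger$, then (C.14) holds at every step since $t_1$. Expanding the square in each update of $\kappa$ and summing,
$$\|\kappa^{(t+1)}\|^2\le\big(\|\kappa^{(2)}\|+e^{-w_*/4}\big)^2+6\nu b^\dagger e^{-w_*/2}+w_*e^{-w_*/4}\le4\|\kappa^{(2)}\|^2.$$
The third term bounds the sum of squared steps by the largest step times the path length.

If $b_{t+1}>b^\dagger$, the step bound gives $\|\kappa^{(t+1)}\|\le1$, and (C.10) gives $\Phi_{t+1}\le1$. Lemma C.5(a) then yields $\|\kappa^{(t+1)}\|\le b_{t+1}^{-0.99}\le\|\kappa^{(2)}\|$. The induction is complete.

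**Step 5: the loss.** By (C.9), $e^{b_{t+1}}\ge e^{b_t}+\gamma/3$ for all $t\ge2$. Also $\mathcal L^{(t)}\le2e^{-b_t}$. With Lemma C.1, this is the bound in Theorem 3.2(i).

Moreover $b_t\to\infty$, so $\Phi_t$ and $\partial_b\Phi_t$ tend to zero by (C.12) and (C.3). Then (C.8) gives $e^{b_{t+1}}-e^{b_t}\to\gamma$, while $e^{b_t}\mathcal L^{(t)}\to1$. Hence $\gamma t\mathcal L^{(t)}\to1$. □

## D Proof of the remaining parts of Theorem 3.2: analysis of SNR across layers

By the decomposition in Appendix C,
$$\mathrm{SNR}_{l,i}=\sqrt{d/n}\;\mathrm{SNR}_0\,|\alpha_{l,i}|/\|z_{l,i}\|.\tag{D.1}$$
Let $\Pi_{ij}=\mathbf 1\{y_i=y_j\}/N_i$, $\chi=1+\sqrt{N/d}$ and $\epsilon_0=C\sqrt{\log(N/\zeta)/d}\le\frac14$. Let $\mathcal A$ be the event that $|\bar y|\le\frac12$, $\|Z\|\le C\chi$, and
$$\big|\|Z\mathbf c\|-\|\mathbf c\|\big|\le\epsilon_0\|\mathbf c\|\quad\text{for all $i$ and all }\mathbf c\in\operatorname{span}(\mathbf e_i,\mathbf 1,y).$$
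By Lemma G.2, applied conditionally on $y$, the conditions on $Z$ fail with probability at most $\zeta$. Hoeffding's inequality then gives $\mathbb P(\mathcal A)\ge1-\zeta-2e^{-N/8}$. On $\mathcal A$ we have $R\le2$ and $N_i\ge N/4$.

### D.1 The noise across layers

Let $\mathbf c_{l,i}$ be row $i$ of $2^{-l}(I-\Pi)+B_l\Pi$. It lies in $\operatorname{span}(\mathbf e_i,\mathbf 1,y)$, and on $\mathcal A$,
$$\|\mathbf c_{l,i}\|^2=4^{-l}\Big(1-\frac1{N_i}\Big)+\frac{(1+y_i\alpha_{l,i})^2}{4N_i}+\frac{(1-y_i\alpha_{l,i})^2}{4(N-N_i)}\in\Big[\frac1N,\;4^{-l}+\frac4N\Big].\tag{D.2}$$
Define
$$o_l=\max_{y_j=y_{j'}}|\alpha_{l,j}-\alpha_{l,j'}|,\qquad u_l=4^l|w_l|o_l+|\kappa_l|(1+4^l/N),\qquad\Sigma_l=\chi\sum_{k<l}2^{-k}u_k.$$

**Lemma D.1.** *On $\mathcal A$, if $u_k\le1$ for all $k<l$ and $\Sigma_l\le c$, then $\|z_{l,i}-Z\mathbf c_{l,i}\|\le C\Sigma_l/\sqrt N$. In particular, $\|z_{l,i}\|=(1+O(\epsilon_0+\Sigma_l))\|\mathbf c_{l,i}\|$.*

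*Proof.* We use induction on $l$. For $k<l$, the induction hypothesis gives $\|z_{k,j}\|\le2\|\mathbf c_{k,j}\|$. By (D.2), the scores in one row of $F_k$ then vary by at most $32u_k$ within each class. Each entry of $S_k$ is therefore within a factor $e^{32u_k}$ of its class average, which is at most $4/N$. So $|S_k(I-\Pi)|\le Cu_k/N$.

The matrices $Y_k=(B_k-2^{-k}I)(I-\Pi)$ satisfy $Y_0=0$ and
$$Y_{k+1}=\tfrac12(I+S_k)Y_k+2^{-k-1}S_k(I-\Pi).$$
Thus $|Y_l|\le\frac CN\sum_{k<l}2^{-k}u_k$. The vector $z_{l,i}-Z\mathbf c_{l,i}$ is $Z$ applied to row $i$ of $Y_l$, which proves the claim. □

### D.2 Proof of parts (ii) and (iii)

Work on $\mathcal A$ and fix any $t\ge2$. By Step 1, (C.11), (C.12) and (C.15), Lemma C.3 applies with $\delta\le\hat b^{-1.9}$. Hence $o_l\le\delta$, $4^Kx\delta\le\bar\kappa$ and $K\delta\le\bar\kappa/N$. It follows that $u_l\le C\bar\kappa(1+4^l/N)$. Let $l_*$ be the largest integer for which this upper bound is at most $1$, so that $4^{l_*}\asymp N/\bar\kappa$.

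For $l\le\min\{l_*,K\}$, we have $\Sigma_l\le C\chi\bar\kappa(1+2^{l_*}/N)\le C\epsilon$. Lemma D.1, (D.1) and (D.2) now give (3.1).

Suppose $l_*<K$, and let $\bar z_i$ be the mean of the $z_j$ in the class of $i$. By Lemma D.1,
$$\max_i\|z_{l_*,i}-\bar z_i\|\le C\big(2^{-l_*}+\delta+\epsilon/\sqrt N\big)\le C\epsilon/\sqrt N.$$
Each $z_{l+1,i}$ is a convex combination of the $z_{l,j}$, with weight at most $\delta$ on the other class. So this maximum grows by at most $C\delta$ per layer, and it stays $O(\epsilon/\sqrt N)$ through layer $K$. Therefore $\|z_{l,i}\|=(1+O(\epsilon))/\sqrt{N_i}$ for $l\ge l_*$. This is (3.1), because $4^{-l}N_i=O(\bar\kappa)$ for these layers. The event $\mathcal A$ does not depend on $t$, so part (ii) follows.

For part (iii), fix an input. By (C.15), Lemma C.3 applies to it for all large $t$. Cross-class attention tends to zero, and scores within a class differ by at most $4^K(x\delta+2\|\kappa\|R)\to0$. Thus $S_l\to\Pi$ and $2^lB_l\to I+(2^l-1)\Pi$. Finally, Lemma C.5(a) gives $\|\kappa^{(t)}\|=O(\log b_t/b_t)$, and $b_t\sim\log t$. □

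## E Proof of Theorem 3.3

(i) For any weights, $\mathbf h_{l,i}=\sum_jc_j\mathbf x_j$ with $c_j\ge0$, $c_i\ge1$ and $\sum_jc_j=2^l$. By Lemma G.2, with probability at least $1-\zeta$ we have $\|Z\mathbf c\|\ge(1-C\epsilon_1)\|\mathbf c\|$ for all $\mathbf c$.

Let $s=|\sum_jc_jy_j|\le2^l$ and $u^2=\sum_{j\ne i}c_j^2$. The number $s$ is at most the total weight on one class, so $s\le c_i+\sqrt m\,u$. Hence
$$s^2\le(1+\sqrt m)c_i^2+(m+\sqrt m)u^2,\qquad 1+s^2/m\le(1+2/\sqrt m)\|\mathbf c\|^2.$$
Since $s/\sqrt{1+s^2/m}$ increases in $s$,
$$\frac s{\|\mathbf c\|}\le(1+m^{-1/2})\frac{2^l}{\sqrt{1+4^l/m}}.$$
The SNR equals $\sqrt{d/n}\,\mathrm{SNR}_0\,s/\|Z\mathbf c\|$, and $m\ge N/2$. This proves (i).

(ii) Lemma C.1 gives $w_*,\kappa_*\ge10\log N$. By Lemma G.2 applied to pairs of columns, $|Z^\top Z-I|\le0.1$ with probability at least $1-\zeta$. We show by induction that every row of $B_l$ has off-diagonal mass at most $1/N$.

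Suppose this holds up to layer $l$. In each layer $k\le l$, the noise part of a token's score on itself then exceeds that on any other token by at least $4^k\kappa_*/2$. Its signal part exceeds that on an opposite-class token by at least $4^kw_*$. By (C.1), all deficits so far are at most $2Ne^{-w_*}\le1/w_*$. So signal scores within a class differ by at most $4^k$.

The off-diagonal mass in each row of $S_k$ is therefore at most $N\exp(-4^k(\kappa_*/2-1))$. These bounds sum to at most $1/N$, which closes the induction. Equation (D.1) gives the claim. □

## F Proof of Theorem 3.4

Lemma C.1 gives $w_*\asymp M$, $\kappa_*\le C/N$ and $b_2\asymp2^K$. Consider parameters in the region
$$|b-b_2|+\|\theta-\theta^{(2)}\|\le1/N.\tag{F.1}$$
Write $a_{l+1}=a_l(1-\pi_l)$, where $\pi_l=1/(1+\exp(2\cdot4^lw_*a_l^2))\le\frac12$. Since $2^la_l\ge(1+\tanh w_*)^l$, we have $\sum_l\pi_l\le C$ and hence $a_l\ge c$.

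**The signal.** Let $\varepsilon=|\bar y|+(1+R)/N$ and $m_l=\max_i|\alpha_{l,i}-y_ia_l|$. We claim that if $\varepsilon\le c$, then
$$m_l\le C\varepsilon,\qquad w_*o_l\le CR/N.\tag{F.2}$$
The log-odds of $p_{l,i}$ differ from those of $\pi_l$ by $O(4^lw_*(m_l+\varepsilon))$. The log-odds for two tokens of one class differ by $O(4^l(w_*o_l+R/N))$. While $m_l+\varepsilon$ is small, all these log-odds are below $-c4^lw_*$, where the sigmoid has slope at most $e^{-c4^lw_*}$.

Put $s_l=4^lw_*e^{-c4^lw_*}$. Splitting each attention average into its two classes gives
$$m_{l+1}\le m_l+\max_i|p_{l,i}-\pi_l|\le m_l+Cs_l(m_l+\varepsilon),$$
$$w_*o_{l+1}\le w_*o_l+w_*\max_{y_i=y_{i'}}|p_{l,i}-p_{l,i'}|\le w_*o_l+Cs_l(w_*o_l+R/N).$$
Since $m_0=o_0=0$ and $\sum_ls_l\le C$, induction proves (F.2) and keeps $m_l+\varepsilon$ small.

**The loss.** By Hoeffding's inequality and Lemma G.1, $\varepsilon$ is below any fixed constant except with probability $e^{-cN}$. In that case (F.2) gives $1-D\ge c$. So throughout (F.1),
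$$\mathcal L\le e^{-cb}+(1+b)e^{-cN}\le\exp(-c_22^K)$$
for a constant $c_2>0$.

Since $|\ell'|^2\le\ell$, Lemma C.2(a), (C.4) and Cauchy–Schwarz bound the length of one step in $(b,\theta)$ by
$$e^{CK\log(NM)}\sqrt{\mathcal L}\le\exp(-c_22^K/3).$$
The iterates therefore remain in (F.1) for $2\le t\le\exp(c_22^K/4)$.

**The SNR.** With probability at least $1-2\zeta$, the event $\mathcal A$ holds and $|\bar y|\le C\epsilon_2$. By (F.2), $u_l\le C4^l/N\le1$ and $\Sigma_K\le C\chi2^K/N\le C\epsilon_2$. Equation (D.2) gives
$$\|\mathbf c_{l,i}\|^2=(1+O(\epsilon_2))\big(4^{-l}+(1+a_l^2)/N\big).$$
Lemma D.1 and (D.1) complete the proof. □

## G Auxiliary lemmas

**Lemma G.1.** *Let $U\sim\chi^2_m$ and let $j\ge0$ be an integer. Then $\mathbb EU^j\le(m+2j)^j$. If $\Lambda\ge\max\{8m,4j\}$, then $\mathbb E[U^j;U>\Lambda]\le\Lambda^je^{-\Lambda/5}$.*

*Proof.* The first bound follows from $\mathbb EU^j=\prod_{i<j}(m+2i)$. For the second, $u^je^{-u/4}$ decreases for $u\ge4j$, and $\mathbb Ee^{U/4}=2^{m/2}\le e^{\Lambda/20}$. □

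**Lemma G.2** (Vershynin, 2012, Corollary 5.35). *Let $T$ be an $n\times m$ matrix with independent standard Gaussian entries, and let $u\ge0$. With probability at least $1-2e^{-u^2/2}$, every unit vector $\mathbf c\in\mathbb R^m$ satisfies $\big|\|T\mathbf c\|-\sqrt n\big|\le\sqrt m+u$.*
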